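# Tight Bounds for the Greedy Query Strategies in Monotone Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that n partially ordered vectors carry monotone class labels from a scale of k values, and that we pay for each label we ask for. Soons compared two query strategies experimentally. GREEDY eliminates as many candidate labels as possible, and the strategy we call COUNT eliminates as many candidate classification functions as possible. We determine, up to constant factors, how far each can be from the optimal strategy for classifying the whole dataset.

GREEDY is within a factor O(log log n) of optimal on every poset and for every k. This is tight, both on average and in the worst case. COUNT is within an absolute constant of optimal on average, whatever the value of k. In the worst case it is not: its ratio is Θ(log log k). Both lower bounds hold already for datasets with two attributes.

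# Chapter 1. Introduction

Think of a bank that wants a rating for each of its borrowers. A borrower who does at least as well as another on every financial indicator should not get a lower rating. Each verdict of an analyst therefore narrows down the ratings of many other borrowers, and the order in which files are examined matters. The obvious policy is to pick the file that rules out the most. We will find out how much this short-sightedness can cost.

## 1.1 Queries and monotonicity

Let (X, ⪯) be a poset of n ≥ 1 vectors. The class labels are 0, …, m, where m = k − 1 ≥ 1. A *classification function* is a monotone map f : X → {0, …, m}. A query at x reveals f(x), and a strategy runs until f is known. We write log for the logarithm to base 2.

At any moment, let l(x) be the largest answer received at or below x, or 0 if there is none. Let h(x) be the smallest answer received at or above x, or m if there is none. The set V of functions consistent with the answers consists of the monotone f with l ≤ f ≤ h. Every label y in [l(x), h(x)] is still possible at x, as the function max(l, min(y, h)) shows. Strategies only query *undetermined* vectors, those with l(x) < h(x).

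The two strategies are as follows.

- **GREEDY.** The *score* of x is the least decrease of Σ_z (h(z) − l(z)) over the possible answers at x. Query a vector of largest score.
- **COUNT.** Let p_x(y) be the fraction of V with f(x) = y. The *spread* of x is 1/max_y p_x(y). Query a vector of largest spread.

A second version of COUNT defines the spread as 1/Σ_y p_x(y)², which maximizes the expected number of eliminated functions. All our results hold for both versions and for every way of breaking ties.

It will help to order the pairs in X × {1, …, m} by

$$(x,j)\le(x',j') \iff x\preceq x' \text{ and } j\ge j'.$$

Classification functions correspond to the lower sets of this poset through f ↦ {(x, j) : f(x) < j}. Call (x, j) *open* if l(x) < j ≤ h(x), and *settled* otherwise. Then V corresponds to the lower sets of the poset of open pairs. The score of x is the least number of open pairs that an answer at x settles.

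Let Q_worst and Q_avg be the optimal worst-case and average numbers of queries, the average being over a uniformly random f. The *worst-case ratio* and *average ratio* of a strategy are its own worst-case and average costs divided by these.

## 1.2 Research objective

GREEDY is due to Barile and Feelders [1]. Soons [16] (see also [17]) compared it with COUNT, chiefly on *matrix orders with gaps*, that is, subposets of a product of two chains. He was surprised to find that GREEDY keeps up even when the whole dataset must be classified. This raises our first question.

*Is GREEDY close to optimal on every poset?*

We know of no published guarantee for it. With two labels, an O(log n) ratio follows easily from Dilworth's theorem. Tao [19] proves a bound of this kind, O(w log(1 + n/w)) expected queries at width w, for random querying.

More is known about COUNT. The general bounds for greedy decision trees [4, 12] grow with the number of hypotheses, but posets have extra structure. Linial and Saks [13] proved that every finite nonempty poset has an element that lies in a fraction between δ and 1 − δ of its lower sets, where δ = (3 − log 5)/4 > 1/6. With two labels, COUNT therefore has constant ratio. With k labels an answer can carry log k bits, and the same argument only gives O(log k).

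*Does COUNT get worse as the scale of labels gets finer?*

The table gives the largest possible ratios, in terms of n for GREEDY and in terms of k for COUNT.

| Strategy | Average ratio | Worst-case ratio |
|---|---|---|
| GREEDY | Θ(log log n) | Θ(log log n) |
| COUNT | Θ(1) | Θ(log log k) |

## 1.3 Structure of this paper

Chapter 2 estimates the optimal number of queries. Chapter 3 proves the upper bounds for COUNT, and Chapter 4 builds a poset that misleads it. Chapter 5 treats GREEDY. Chapter 6 returns to the two questions.

# Chapter 2. Querying optimally

To bound a ratio we need an estimate of the optimum that does not lose a factor log k. The optimum has been studied for chains [11] and products of chains [10], but we need it for an arbitrary poset.

## 2.1 Subsets without long chains

Following Greene and Kleitman [9], an *m-family* is a subset of X with no chain of m + 1 elements. Equivalently, it is a union of m disjoint, possibly empty, antichains. Put

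$$L=\log(\text{number of } m\text{-families}),\qquad d=\text{largest size of an } m\text{-family}.$$

Subsets of m-families are m-families, so d ≤ L. Singletons and the empty set give log(n + 1) ≤ L. Throughout, A is a fixed m-family of size d, and B = X ∖ A.

Let Z_t be the number of monotone maps X → {0, …, t}. We use Stanley's transfer map [18],

$$\varphi(x)=f(x)-\max_{z\prec x}f(z),\qquad \max\emptyset=0.$$

It is a bijection from these maps to the nonnegative integer functions φ whose sum along every chain is at most t.

**Lemma 1.** *B can be partitioned into w ≤ d/m chains, and it has at most 2^{L+d} classification functions.*

*Proof.* One of the m antichains making up A has at most d/m elements. Any antichain of B could replace it, so no antichain of B is larger. Dilworth's theorem gives the chains.

Now apply the transfer map to B. The support of φ is an m-family, for which there are at most 2^L choices. The nonzero values of φ, read in a fixed order, are positive integers with sum at most mw ≤ d. There are at most 2^d such sequences. □

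We also use Daykin's inequality [6]. For subsets 𝒜 and ℬ of a finite distributive lattice, it states that

$$|\mathcal A|\,|\mathcal B|\le|\mathcal A\vee\mathcal B|\,|\mathcal A\wedge\mathcal B|,$$

where the sets on the right consist of all pairwise joins and all pairwise meets.

**Lemma 2.** *m log(Z_m/Z_{m−1}) ≥ L/2.*

*Proof.* The sequence Z_t is log-concave [3]. Indeed, Daykin's inequality for the monotone maps into {1, …, t} and those into {0, …, t + 1} gives Z_{t−1}Z_{t+1} ≤ Z_t².

If φ has chain sums at most m and S is an m-family, then 2φ + 1_S has chain sums at most 3m. It also determines both φ and S. Hence

$$2^L\le Z_{3m}/Z_m\le (Z_m/Z_{m-1})^{2m}. \qquad\square$$

## 2.2 Interior answers

Call an answer at x *interior* if l(x) < f(x) < h(x) at the time of the query.

**Lemma 3.** *Every run has at most d interior answers.*

*Proof.* Suppose x ≺ x′ both received interior answers. Whichever was queried later shows that f(x) < f(x′). Interior answers lie in {1, …, m − 1}, so the vectors that receive them form an m-family. □

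**Proposition 1.** *L/4 ≤ Q_avg ≤ Q_worst ≤ 5L.*

*Proof.* We start with the lower bound. Fix a deterministic strategy and let f be uniform. For 1 ≤ j ≤ m, let f_j be obtained from f by merging the labels j − 1 and j. Call a query at x *j-critical* if both labels lie in [l(x), h(x)] and the answer is one of them.

Given f_j and the earlier answers, we can tell whether the next query is j-critical. If it is not, we can also tell its answer. So among the functions with a given f_j, the sequences of j-critical answers form a binary prefix code. The expected number of j-critical queries is therefore at least the conditional entropy

$$\operatorname{Ent}(f\mid f_j)\ge\log Z_m-\log Z_{m-1}.$$

A query is j-critical for at most two values of j. Summing over j and applying Lemma 2 gives 2Q_avg ≥ L/2.

For the upper bound, first query all of A. Then find f on B by weighted binary searches along chains, in the manner of [5]. It suffices to find the mw ≤ d numbers |{x ∈ C : f(x) < j}|, where C is a chain from Lemma 1 and 1 ≤ j ≤ m. One query compares such a number with any chosen threshold.

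By Gilbert and Moore [8], every distribution on a finite linearly ordered set has a search tree that finds a value of probability p within log(1/p) + 2 comparisons. Find the numbers in turn. For each one, use the uniform distribution on the classification functions of B, conditioned on the numbers already found. The logarithms telescope, so by Lemma 1 this takes at most (L + d) + 2d queries. The total is at most L + 4d ≤ 5L. □

From here on it is enough to compare strategies with L.

# Chapter 3. Querying by counting

Put η(x) = −log max_y p_x(y), and let η* be the largest value of η.

## 3.1 The progress of one query

The theorem of Linial and Saks, applied to the open pairs, gives η* ≥ log(6/5) > 1/4 as long as f is unknown. Moreover,

$$\big(\max_y p_x(y)\big)^2\le\sum_y p_x(y)^2\le\max_y p_x(y),$$

so both versions of COUNT choose an x with η(x) ≥ η*/2. Consequently,

$$\text{every query of COUNT lowers } \log|V| \text{ by at least } \eta^*/2\ge 1/8. \tag{3.1}$$

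When V is large, η* must be large as well.

**Lemma 4.** *At every moment, log |V| ≤ L + 3d + dη\*.*

*Proof.* First, each p_x is log-concave. This is the inequality of Daykin, Daykin and Paterson [7], and we recall the lattice proof (compare [2]). Let V_y = {f ∈ V : f(x) = y}. For f ∈ V_{y−1} and g ∈ V_{y+1}, the functions min(f + 1, g) and max(f + 1, g) − 1 both lie in V_y. Daykin's inequality gives |V_{y−1}||V_{y+1}| ≤ |V_y|².

Next we compare entropy with η; sharper comparisons are in [14]. Write p = p_x, and let μ = p(y₀) be its maximum. With u = (y + y₀)/2, log-concavity gives

$$\sqrt{\mu\,p(y)}\le\tfrac12\big(p(\lfloor u\rfloor)+p(\lceil u\rceil)\big).$$

The right side sums to 2 over all integers y. For f uniform on V, Jensen's inequality yields

$$\operatorname{Ent}(f(x))-\eta(x)=2\sum_y p(y)\log\sqrt{\mu/p(y)}\le 2\log\sum_y\sqrt{\mu\,p(y)}\le2 .$$

Finally, by Lemma 1,

$$\log|V|\le\operatorname{Ent}(f|_B)+\sum_{x\in A}\operatorname{Ent}(f(x))\le L+d+d(\eta^*+2).\qquad\square$$

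## 3.2 Performance analysis

**Theorem 1.** *COUNT makes at most 66L queries on average, and at most 40L + ⌈2d ln log k⌉ in the worst case. Its average ratio is therefore at most 264, and its worst-case ratio is O(1 + log log k).*

*Proof.* Consider the queries made before η* first falls below 4. Each has η(x) ≥ 2, so the answers l(x) and h(x) each have conditional probability at most 1/4. The answer is thus interior with conditional probability at least 1/2. By Lemma 3, the expected number of these queries is at most 2d.

When η* falls below 4, Lemma 4 gives log |V| ≤ L + 7d ≤ 8L. By (3.1), at most 64L queries remain.

For the worst case, put D = log |V| − L − 3d. By Lemma 4, D ≤ dη* ≤ d log k. While D is positive, (3.1) shows that a query replaces it by at most (1 − 1/(2d))D. After ⌈2d ln log k⌉ queries we have D ≤ d. Then log |V| ≤ 5L, and at most 40L queries remain. The ratios follow from Proposition 1. □

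In the next chapter we show that the factor log log k cannot be removed.

# Chapter 4. Misleading the counting strategy

A tall stack of antichains is cheap to classify by binary search. COUNT can nevertheless be led to query all of it. We hang many vectors underneath the stack, so that almost every consistent function presses most of the stack against the highest available label. The lowest unqueried antichain then has the largest spread, and COUNT works upwards one antichain at a time.

This only shrinks the range of the vectors underneath, so they can be used again for another stack. The total waste is a harmonic sum.

## 4.1 Construction

Let m be large, and set

$$J=\lfloor(\log m)^{1/3}\rfloor,\quad \lambda=m^{1/(5J)},\quad M=\lceil\lambda^2\rceil,\quad R_j=\lfloor\lambda^{5j}\rfloor,\quad \varepsilon_j=\frac{4^j}{M},\quad \theta_j=\frac1{5j}.$$

In particular R_J = m. In this chapter, o(·) and O(·) refer to m → ∞, uniformly in all other parameters. Since log λ ≥ J²/5, we have J ≤ M and, for 1 ≤ j ≤ J,

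$$M+R_{j-1}=o(\varepsilon_0R_j),\qquad \varepsilon_J=o(\theta_J/\lambda),\qquad R_j^{\theta_j}\le\lambda. \tag{4.1}$$

After m we choose a large integer T. After T we choose a large integer b that makes all sizes below integral.

A *layer of weight β* is an antichain of βb vectors. A *joint* is a single vector. A *string of mass ω* is a stack of M layers of weight ω/M, with a joint between each two consecutive layers.

Let G₀ be a string of mass 1. For j ≥ 1, the poset G_j has a *spine of level j*,

$$z_0\prec Y_0\prec z_1\prec Y_1\prec\dots\prec z_T\prec Y_T,$$

in which the z_t are joints and the Y_t are layers.

- Y₀ has weight ε_j m T^{j−1}. Below z₀ hangs a string of mass mT^{j−1}. This string and z₀ form the *starter*.
- For t ≥ 1, Y_t has weight θ_j T^{j−1}. Below z_t hangs a copy of G_{j−1}.

There are no other relations, except those forced by transitivity. We define the *mass* of G_j to be T^j.

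Our poset is X = G_J. The true function f is R_{j−1} on every spine of level j, and 0 on all strings.

## 4.2 Placements and energy

Each layer lies between two joints, if we imagine a floor with label 0 and a ceiling with label m. A *placement* is a monotone labeling of the joints. The *length* of a layer is the difference between the labels of its two joints.

Given the placement, the vectors of a layer of length r are independent and uniform on r + 1 labels. The probability of a placement is therefore proportional to exp(b · energy), where

$$\text{energy}=\sum_{\text{layers}}\text{weight}\cdot\ln(\text{length}+1).$$

The same holds after queries in layers, if we keep only the consistent placements and let the weights count only unqueried vectors.

**Lemma 5.** *Let T be large enough. Take a string or a poset G_j, of mass ω, and let E(r) be its maximum energy under a ceiling with label r. Then*

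$$\frac{\omega}{r+2M}\le E(r+1)-E(r)\le\frac{\omega}{r+1}\qquad(0\le r<m).$$

*Proof.* In a string the best lengths are as equal as possible. So E(r + 1) − E(r) = (ω/M) ln(1 + 1/q), where q = ⌊r/M⌋ + 1. This satisfies both inequalities strictly.

Write E_j for the function E of G_j. Then

$$0\le E_j(r)-TE_{j-1}(r)\le T^{j-1}\big(2m\ln(m+1)+m\big).$$

For the left inequality, give all spine joints the label r. For the right one, the starter and Y₀ each contribute at most mT^{j−1} ln(m + 1), and the lengths of the other spine layers add up to at most m.

Hence E_j(r)/T^j tends to E₀(r) as T grows. Only finitely many j and r are involved, so the inequalities hold for large T. □

## 4.3 The order of the queries

A layer is *touched* if one of its vectors has been queried, and *exhausted* if all have. Say that the run is *in stage j* if the following hold.

1. All spine layers of levels above j are exhausted, but some spine layer of level j is not.
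2. In each spine of level j, every spine layer below a touched layer is exhausted.
3. Apart from spine layers of levels at least j, only starters of levels above j have been queried.

The run begins in stage J. In stage j, write R = R_j, c = R_{j−1} and θ = θ_j.

In this stage the joints z₁, …, z_T of all higher spines are determined. So each copy of G_j has the known ceiling R. Under the uniform distribution on V, these copies and the starters of higher levels are mutually independent. The *current layer* of a copy of G_j is the lowest layer of its level-j spine that is not exhausted. In a copy without a current layer, all labels are at most c, so all spreads are at most c + 1.

**Lemma 6.** *Let m, then T, then b be large enough. In stage j, the unqueried vectors of a current layer have spread greater than c + 1, and greater than that of every other vector in their copy of G_j.*

*Proof.* Suppose this fails for arbitrarily large b. Pass to a sequence of failures in which j and the sets of touched and exhausted layers of the copy are fixed, and the remaining weights converge. The number of placements does not depend on b. So, with probability tending to 1, the placement of the copy maximizes the limiting energy. Fix one maximizer g. Lengths will refer to g, and estimates of spreads will hold far enough along the sequence.

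Call a joint or layer of the copy *free* unless it is a touched layer or lies below one. Outside the current layer, vectors that are not free have labels at most c.

*Step 1: spreads are close to lengths.* Let g′ be another maximizer. Then ⌊(g + g′)/2⌋ and ⌈(g + g′)/2⌉ are consistent placements. The lengths of a layer in these two differ by at most 1, and they have the same sum as its lengths in g and g′. By strict concavity of the logarithm, a layer of positive weight has lengths in g and g′ that differ by at most 1.

Every free joint is connected to the floor through at most M + J ≤ 2M free layers: descend through the top layers of the copies hanging below it, and then through a string. Its label therefore varies by O(M) among maximizers.

For either version of COUNT, it follows that a free joint has spread O(M), and a vector in a free layer of length r has spread r + O(M).

*Step 2: an upper bound on lengths.* Take a free spine layer of any level, with weight β, length r and lower joint z. Consider the free joints of this spine up to and including z, and let ω be the total mass hanging from them.

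If r ≥ 1, raise these joints by one and re-optimize what hangs from them. Our layer loses energy at most β/r. No other layer of the spine gets shorter. By Lemma 5, the hanging parts gain at least ω/(g(z) + 2M). Since g is a maximizer,

$$r\le\beta\,(g(z)+2M)/\omega. \tag{4.2}$$

This also holds when r = 0.

In an untouched spine of level i ≤ j, it follows that Y₀ has length at most ε_i(R + 2M). The other layers of that spine have length at most θ_i(R + 2M)/m < 1, hence 0. The layers of a free string have length at most R/M + 1 = ε₀R + 1.

By (4.1), every vector of the copy outside the layers of its level-j spine has spread at most

$$(1/4+o(1))\,\varepsilon_jR. \tag{4.3}$$

The number c + 1 obeys the same bound.

*Step 3: the copy is untouched.* The current layer is Y₀, and the other layers of its spine have length 0. So its length is r = R − g(z₀), which is o(R) by Step 2.

Lower z₀ by one and re-optimize its string. In units of mT^{j−1}, this gains at least ε_j/(r + 2) and, by Lemma 5, loses at most 1/g(z₀). Hence

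$$r+2\ge\varepsilon_j\,g(z_0)=(1-o(1))\,\varepsilon_jR.$$

By Step 1, the spread in Y₀ exceeds (4.3) and the spreads in the other layers of its spine.

*Step 4: the highest touched layer is Y_t.* For s ≥ 1, put q_s = g(z_{t+s}) + 2M, reading z_{T+1} as the ceiling. Let r_s = q_{s+1} − q_s be the length of Y_{t+s}. By (4.2),

$$r_s\le\theta q_s/s,\qquad\text{so}\qquad q_{s+1}\le(1+\theta/s)\,q_s.$$

Lengths are integers, so r_s = 0 for s > R. Therefore

$$R\le q_1\prod_{s\le R}(1+\theta/s)\le q_1(eR)^\theta\le2\lambda q_1 .$$

By (4.1), the quantities M, c and (4.3) are all o(θq₁). Furthermore q_s/s is non-increasing and θ ≤ 1/5, so

$$r_1\le\theta q_1\le q_1/5,\qquad r_s\le0.6\,\theta q_1\quad(s\ge2).$$

If Y_t is not exhausted, it is the current layer. In every maximizer its lower joint has label at most c, and its upper joint has label at least q₁ − O(M). Its unqueried vectors thus have spread at least (1 − o(1))q₁, which exceeds all the others.

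If Y_t is exhausted, the current layer is Y_{t+1}. Since g(z_{t+1}) > c, we may lower z_{t+1} by one. As in Step 3, this gives

$$r_1+2\ge\theta\,g(z_{t+1})=(1-o(1))\,\theta q_1 .$$

Again the current layer has the largest spread. In every case we have a contradiction. □

## 4.4 Performance analysis

**Theorem 2.** *For every sufficiently large k, there is a matrix order with gaps on which COUNT has worst-case ratio Ω(log log k).*

*Proof.* By Lemma 6, every query in stage j goes to a current layer or to a starter of a higher level. So the run on f passes through the stages J, …, 1 and exhausts every spine layer. There are T^{J−j} spines of level j. The number of queries is therefore at least

$$\sum_{j=1}^J T^{J-j}\cdot T\cdot\theta_jT^{j-1}b\ \ge\ \tfrac15\,bT^J\ln J .$$

An m-family meets at most m layers of each spine. Counting also all strings and all layers Y₀, the layers that it meets contain at most bT^J(1 + 3Jm/T) vectors. The number of ways to choose these layers and a set of joints does not depend on b. For large T and b, this gives L ≤ 2bT^J.

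By Proposition 1, Q_worst ≤ 10bT^J. The ratio is at least (ln J)/50 = Ω(log log k).

Finally, X is built from single vectors by stacking and by disjoint union. Matrix orders with gaps are closed under both operations: place the two matrices as blocks along the diagonal or along the anti-diagonal. □

# Chapter 5. Querying without counting

We now turn to GREEDY, which makes slow progress only when all scores are small. We will see that small scores force many antichains, so that the optimal strategy must then be slow too.

## 5.1 Small scores and many antichains

The following is a crude case of known lower bounds on the number of independent sets in a graph [15].

**Lemma 7.** *Suppose a poset has r elements and at most 2^Λ antichains, and every element has a downset or an upset of size at most t, where t ≥ 1 is an integer. Then*

$$r\le32t\left(1+\frac{\Lambda}{\log 4t}\right).$$

*Proof.* By symmetry, assume that at least r/2 elements have downsets of size at most t. The comparability graph on these has average degree less than 2t. So it contains a set W of at least r/4 elements of degree less than 4t.

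Put q = ⌊|W|/(8t)⌋, and choose q pairwise incomparable elements of W one at a time. Each choice rules out at most 4t elements, so there are always at least |W|/2 options. Hence

$$2^\Lambda\ge(|W|/2)^q/q!\ge(4t)^q.$$

The lemma follows from r ≤ 4|W| ≤ 32t(q + 1). □

**Theorem 3.** *For every k and every poset with n ≥ 4, GREEDY makes O(L log log n) queries. Both of its ratios are O(log log n), with constants independent of k.*

*Proof.* If m ≥ n then L = n and there is nothing to prove, so let m < n. At most d queries go to A, and we count those that go to B.

Let τ_i be the first moment at which all scores are less than 2^i. The run ends at τ₀, and τ_i is its start when i > log(nm). *Phase i* consists of the queries between τ_{i+1} and τ_i.

Fix a phase and put s = 2^i. Each of its queries settles at least s pairs. Below, scores, open pairs, l and h refer to the start of the phase, when all scores are less than 2s. Put ρ = ⌈s^{2/3}⌉. Call x ∈ B *wide* if h(x) − l(x) ≥ 2ρ, and *narrow* otherwise.

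*Wide vectors are few.* Consider the blocks {aρ + 1, …, (a + 1)ρ} contained in {1, …, m}. There are at most m/ρ of them, and for a wide x the interval (l(x), h(x)] contains one.

Suppose that the intervals of t vectors in one chain contain the same block. For each j in the block, any answer at the middle vector settles at least t/2 of their t pairs with second coordinate j. Its score is thus at least ρt/2, so t < 4s/ρ. By Lemma 1, the number of wide vectors is at most

$$\frac dm\cdot\frac m\rho\cdot\frac{4s}\rho\le4d\,s^{-1/3}.$$

*Narrow vectors settle few pairs in A.* Suppose a query at a narrow x settles an open pair (a, j) with a ∈ A. If a ⪯ x, then

$$h(a)\ge j>f(x)\ge l(x)>h(x)-2\rho\ge h(a)-2\rho .$$

If a ⪰ x, then similarly l(a) < j < l(a) + 2ρ. So all narrow queries of the phase together settle at most 4ρd ≤ 8ds^{2/3} pairs with first coordinate in A.

*There are few open pairs in B.* If (x, j) is open, any answer at x settles either its downset or its upset in the poset of open pairs. One of the two therefore has fewer than 2s elements.

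By Lemma 1, the poset B × {1, …, m} has at most 2^{2L} lower sets, and hence at most 2^{2L} antichains. Apply Lemma 7 with t = 2s to its open pairs. There are at most 64s(1 + 2L/(i + 3)) of them.

Combining the three estimates, the number of queries to B in phase i is at most

$$12d\,2^{-i/3}+64+\frac{128L}{i+3}.$$

Sum this over 0 ≤ i ≤ 2 log n, and use d ≤ L and log n ≤ L. The ratios follow from Proposition 1. □

## 5.2 A matrix order that attains the bound

**Theorem 4.** *Already for k = 2, there are matrix orders with gaps, on at most n vectors, on which both ratios of GREEDY are Ω(log log n).*

*Proof.* Put c_i = 4^{2^i}. Let P₀ be a chain of c₀ vectors. Let P_i consist of a *top chain* of c_i vectors, placed above two disjoint copies of P_{i−1}. As in Theorem 2, these are matrix orders with gaps. By induction, |P_i| ≤ 2c_i.

The numbers a_i of lower sets satisfy a₀ = 5 and a_i = a_{i−1}² + c_i. By induction,

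$$5^{2^i}\le a_i\le\tfrac12\,10^{2^i}.$$

Take X = P_H, where H is the largest integer with 2c_H ≤ n. Then H = log log n − O(1). Also L = log a_H ≤ 4·2^H, so Q_worst ≤ 20·2^H.

Let C be the top chain of a copy of P_i, where i ≥ 4, and let f be uniform. If f has a zero in C, consider the largest copy of any P_j that contains C and has a zero in its top chain. Given that the top chains of the larger copies have no zero, f is uniform on this copy. So C contains a zero with probability at most

$$\sum_{j\ge i}c_j/a_j\le\sum_{j\ge4}(4/5)^{2^j}<1/2 .$$

Suppose that f = 1 on C, and hence also above C. The undetermined part of C is then always an initial segment. Call its length u. At most v = 4c_{i−1} vectors lie below C, and each has score at most v.

While u ≥ 8v, the middle of the segment has score at least u/2 > v. So GREEDY queries nothing below C, and u changes only through queries in C. If GREEDY queries the t-th vector of C from the bottom, then

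$$u/2\le\text{its score}\le t+v .$$

The new length is t − 1 ≥ u/4. The number of queries in C is therefore at least

$$\log_4\frac{c_i}{8v}=2^{i-1}-\frac52\ge2^{i-2}.$$

There are 2^{H−i} copies of P_i, and all top chains are disjoint. Summing over 4 ≤ i ≤ H, GREEDY makes at least (H − 3)2^H/8 queries on average. Both ratios are at least (H − 3)/160. □

# Chapter 6. Conclusion and discussion

## 6.1 Conclusion

*Is GREEDY close to optimal on every poset?*

Yes, within a factor O(log log n) for any number of labels. This gives a theoretical counterpart to what Soons observed. The factor cannot be improved, even with two attributes, two labels and a uniformly random classification function.

*Does COUNT get worse as the scale of labels gets finer?*

On average it does not. A query with large spread is likely to receive an interior answer, and there can only be d of those. In the worst case it does, by a factor of order exactly log log k. The constant ratio that Linial and Saks obtained for two labels thus holds uniformly in k on average, but not in the worst case.

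## 6.2 Further research

Our results concern classifying the whole dataset. They do not address small query budgets, where the experiments of [16] favour GREEDY. We have made no attempt to optimize the constants, and the posets in both lower bounds are far larger than any real dataset. It also remains to determine each ratio as a joint function of n and k.
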